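# Bounded contracts and optimal risk transfer: sharp rates in Brownian markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents who hedge on different financial markets share a bounded exposure through a bounded contract. Barrieu and El Karoui (2005) found the optimal contract when the global hedge splits into bounded gains. We measure what is lost when it does not. Consider exponential utilities and Brownian markets with correlation at most $r<1$ and a deterministic mean-variance trade-off. Contracts of notional $K$ then come within $\exp(-K/\kappa^*+o(K))$ of the optimal residual risk, for a constant $\kappa^*$ which we identify. In all such markets with constant volatility directions and correlation $r$, a single two-valued exposure shows that this rate cannot be improved. When these constant markets are jointly complete and risk is assessed under the pricing probability, the sharp rate is the same for a large class of risk measures, from the entropic one to the worst case. We obtain it for any number of agents.

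**Key words:** inf-convolution, risk measure, optimal design, segmented markets, martingale transform

**JEL Classification:** C61, D81, G13, G22

**Mathematics Subject Classification (2020):** 91G70, 60G44, 60H30

## 1 Introduction

An insurer and a bank rarely trade the same assets. A contract between them shares the risk that neither can hedge, and it also moves each hedgeable risk to the party able to hedge it. Barrieu and El Karoui (2005) reduced the design of such a contract to an inf-convolution of risk measures on the space of bounded payoffs. Their Theorems 2.3 and 4.2 give the optimal structure explicitly, provided that the global hedging problem is solved by a sum of two bounded gains, one from each market. Their existence result, Theorem 5.2, requires uniformly bounded sets of gains. For dynamic markets, their Section 5.2 splits the global strategy asset by asset, but the two resulting gains need not be bounded.

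Existence has since been established for law invariant risk measures (Jouini, Schachermayer and Touzi (2008), Filipović and Svindland (2008)) and for several classes of agents with finite-dimensional security markets (Liebrich and Svindland (2019)). Doldi, Frittelli and Maggis (2026) characterize the segmented semimartingale markets in which some exchange benefits everybody. The closest work is Delbaen (2006), who studies the hedging of a bounded claim with bounded outcomes in separate Brownian markets and its link with inf-convolution. We claim no novelty for this qualitative question.

The present paper asks how large a contract must be to come within $\varepsilon$ of the optimum, for every exposure bounded by $m$. For exponential utilities and two constant Brownian markets with correlation $r<1$ and deterministic mean-variance trade-off, the answer is $\kappa^*\ln(1/\varepsilon)$ to first order. If the markets together are complete, then $\kappa^*=m\Lambda(r)$, where

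$$\Lambda(r)=\frac{1-r^2}{\sqrt{1-r^2}-r^2\operatorname{artanh}\sqrt{1-r^2}},\qquad \Lambda(0)=1. \tag{1}$$

With non-tradable risk, the same formula holds until $m$ reaches an explicit threshold. Beyond it, $\kappa^*$ is larger and depends on the risk tolerances.

In jointly complete constant markets, we also construct a contract that achieves the optimal rate *almost surely*, with no shortfall event. Hence the rate is the same for the entropic risk measure and for every law invariant coherent risk measure other than the mean, all taken under the pricing probability.

These results rest on a martingale inequality of independent interest. For the transform of a Brownian martingale bounded by $m$ by a non-scalar matrix $M$, the best exponential tail rate is

$$\frac1{2m}\int_{\mathbb R}\frac{dp}{\|M-pI\|^2}.$$

Section 2 reduces the exponential utility problem to an exit probability and solves a toy model. Section 3 proves the martingale inequality, and Section 4 applies it to the design problem. Section 5 treats general risk measures and several agents. Section 6 contains some comments.

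## 2 The exponential utility framework

### 2.1 Framework

#### 2.1.1 The markets

Let $W$ be a $d$-dimensional Brownian motion under a pricing probability $\mathbb P$, with augmented filtration $(\mathcal F_t)_{t\le T}$, and let $\mathcal X=L^\infty(\mathcal F_T)$. The market of agent $i\in\{A,B\}$ is a predictable family of subspaces $E^i_t\subset\mathbb R^d$, spanned by the volatility vectors of her assets. Her set of gains $\mathcal V^i_T$ consists of the terminal values of the bounded processes $\int_0^\cdot\phi\cdot dW$ with $\phi_t\in E^i_t$. No common bound is imposed on these gains.

We assume that the markets have *correlation at most* $r\in[0,1)$:

$$|a\cdot b|\le r|a||b|\qquad(a\in E_t^A,\ b\in E^B_t).$$

Put $\sigma=\sqrt{1-r^2}$ and $E_t=E^A_t\oplus E^B_t$. Every vector decomposes uniquely as $z=z^A+z^B+z^0$ with $z^i\in E^i_t$ and $z^0\perp E_t$. Writing $z^E=z^A+z^B$, we have $|z^i|\le|z^E|/\sigma$.

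The markets are *jointly complete* if $E_t\equiv\mathbb R^d$. They are *constant with correlation* $r$ if $E^A,E^B$ are fixed non-zero subspaces and $r$ is the smallest admissible constant. Black–Scholes markets have fixed subspaces.

#### 2.1.2 The optimization program

The agents may perceive a risk premium. Let $\mu_t\in E_t$ be predictable, with a *deterministic* mean-variance trade-off $v=\int_0^T|\mu_t|^2dt$. Put $G=\int_0^\cdot\mu\cdot dW$ and $d\mathbb P^\mu=e^{G_T-v/2}d\mathbb P$. Agent $i$ has risk tolerance $\gamma_i>0$. Her entropic risk measure and its market modification are

$$\rho_i(\Psi)=\gamma_i\ln\mathbb E_{\mathbb P^\mu}\big[e^{-\Psi/\gamma_i}\big],\qquad \bar\rho_i(\Psi)=\inf_{\xi\in\mathcal V_T^i}\rho_i(\Psi-\xi).$$

We write $\gamma=\gamma_A+\gamma_B$ and $\theta_i=\gamma_i/\gamma$.

Fix $m>0$. Agent A holds an exposure $X$ with $\|X\|_\infty\le m$ and sells a structure $F$ to agent B at B's indifference price. As shown by Barrieu and El Karoui (2005), her program is, up to a constant,

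$$R(X)=\inf_{F\in\mathcal X}\{\bar\rho_A(X-F)+\bar\rho_B(F)\}.$$

The *cost of the notional* $K$ is

$$\Delta_K(X)=\inf_{0\le F\le K}\{\bar\rho_A(X-F)+\bar\rho_B(F)\}-R(X).$$

Adding a constant to $F$ does not change the criterion. Thus, if $\Delta_K(X)>0$ for every $K$, no optimal structure exists.

Throughout, $c$ and $C$ denote positive constants which may change from line to line. They may depend on the model and on $m$, but not on $X$ or on the levels $K,k$.

### 2.2 Reduction to an exit probability

A backward equation with bounded terminal value and a continuous driver of quadratic growth in $z$ has a solution with $Y$ bounded and $\mathbb E\int_0^T|Z|^2dt<\infty$ (Kobylanski (2000)). We apply this to

$$dY_t=Z_t\cdot dW_t+\frac1{2\gamma}|Z^0_t|^2dt,\qquad Y_T=X, \tag{2}$$

and call any such pair a *solution*. This is the usual equation for the indifference value; see Rouge and El Karoui (2000) and Mania and Schweizer (2005). The unhedgeable part of $Y$ is

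$$U_t=\int_0^tZ^0\cdot dW+\frac1{2\gamma}\int_0^t|Z^0|^2ds.$$

**Lemma 2.1** *The formula $d\mathbb Q=e^{-U_T/\gamma}d\mathbb P$ defines a probability, under which $W^{\mathbb Q}=W+\frac1\gamma\int_0^\cdot Z^0dt$ is a Brownian motion. Moreover $|Y|\le m$ and, for every stopping time $\tau\le T$,*

$$\mathbb E_{\mathbb Q}\Big[\int_\tau^T|Z|^2dt\,\Big|\,\mathcal F_\tau\Big]\le C(m-|Y_\tau|). \tag{3}$$

**Proof:** The bounded process $(Y+\|Y\|_\infty)^2$ has drift at least $|Z|^2$, so $\int Z\cdot dW$ and $\int Z^0\cdot dW$ are BMO martingales. The stochastic exponential of a continuous BMO martingale is uniformly integrable (Kazamaki (1994)). Hence $\mathbb Q$ is a probability and, by Girsanov's theorem,

$$dY=Z\cdot dW^{\mathbb Q}-\frac1{2\gamma}|Z^0|^2dt.$$

So $Y$ is a $\mathbb P$-submartingale and a $\mathbb Q$-supermartingale, which gives $|Y|\le m$.

Under $\mathbb Q$, the drift of $(m-Y)^2$ is at least $|Z|^2$, and that of $e^{2Y/\gamma}$ is at least $\gamma^{-2}e^{-2m/\gamma}|Z|^2$. The left-hand side of (3) is therefore bounded both by $4m^2-(m-Y_\tau)^2\le4m(m+Y_\tau)$ and by $C(e^{2m/\gamma}-e^{2Y_\tau/\gamma})\le C(m-Y_\tau)$. $\square$

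Note that $\phi\cdot dW=\phi\cdot dW^{\mathbb Q}$ when $\phi_t\in E_t$. We introduce the processes

$$J^i=\int Z^i\cdot dW+\theta_iU,\qquad H=\int(\gamma_B\mu^A-\gamma_A\mu^B)\cdot dW,\qquad \eta^i=\int(Z^i-\gamma\mu^i)\cdot dW,$$

and set $J=J^B+H$. Direct substitution gives $J^A+J^B=Y-Y_0$ and

$$Y-J-\eta^A-\gamma_AG=Y_0+\theta_AU,\qquad J-\eta^B-\gamma_BG=\theta_BU. \tag{4}$$

Up to a constant, $J_T$ is the structure given by the formula of Barrieu and El Karoui, with hedges $\eta^A_T$ and $\eta^B_T$. It may be unbounded.

We need a standard weak type estimate. Let $\Phi(x)=x^2$ for $|x|\le1$ and $\Phi(x)=2|x|-1$ otherwise. This function is convex and satisfies $\Phi(x+y)\le2\Phi(x)+2\Phi(y)$.

**Lemma 2.2** *Let $N,N'$ be continuous square integrable martingales starting at $0$, with $\langle N'\rangle\le b^2\langle N\rangle$. Then the probability that $|N'_T|\ge1$ is at most $(1+b^2)\mathbb E\Phi(N_T)$.*

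**Proof:** Let $\tau=\inf\{t:|N_t|\ge1\}\wedge T$. The events $\{\tau<T\}$ and $\{|N'_\tau|\ge1\}$ have probabilities at most $\mathbb EN_\tau^2$ and $b^2\mathbb EN_\tau^2$. Finally, $\mathbb EN_\tau^2=\mathbb E\Phi(N_\tau)\le\mathbb E\Phi(N_T)$. $\square$

**Proposition 2.3** *We have $R(X)=-Y_0-\gamma v/2$. If $k_A,k_B\ge0$ and $K=k_A+k_B$, then*

$$c\,\inf_{x\in\mathbb R}\mathbb Q\big(J_T\notin(x,x+K+4)\big)\le\Delta_K(X)\le C\,\mathbb Q\big(\exists t\le T:\ J_t\notin(-k_A,k_B)\big).$$

**Proof:** For $F\in\mathcal X$ and $\xi_i\in\mathcal V_T^i$, put

$$D=F-J_T,\qquad \Psi_A=-D+\eta^A_T-\xi_A,\qquad\Psi_B=D+\eta_T^B-\xi_B.$$

By (4) and $\theta_i/\gamma_i=1/\gamma$,

$$\Gamma:=\rho_A(X-F-\xi_A)+\rho_B(F-\xi_B)+Y_0+\frac{\gamma v}2=\sum_i\gamma_i\ln\mathbb E_{\mathbb Q}\big[e^{-\Psi_i/\gamma_i}\big].$$

*Step 1: lower bound.* Subtracting a constant from $D$ leaves the last sum unchanged, so we replace $D$ by $D-\mathbb E_{\mathbb Q}D$. Both $\Psi_i$ are then centered under $\mathbb Q$. Since $e^{-x/\gamma_i}\ge1-x/\gamma_i+c\Phi(x)$,

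$$\Gamma\ge c\min\{1,\ \mathbb E_{\mathbb Q}\Phi(\Psi_A)+\mathbb E_{\mathbb Q}\Phi(\Psi_B)\}. \tag{5}$$

Apply Lemma 2.2 under $\mathbb Q$, with $b=1/\sigma$, to the martingales with terminal values $N_T=\Psi_A+\Psi_B$ and $N'_T=\eta^B_T-\xi_B$. As $D=\Psi_B-N_T'$, we obtain $\Gamma\ge c\,\mathbb Q(|D|\ge2)$. If $0\le F\le K$, then on $\{|D|<2\}$ the variable $J_T$ lies in a deterministic open interval of length $K+4$.

*Step 2: upper bound.* Let $\tau$ be the exit time of $J$ from $(-k_A,k_B)$, capped at $T$, and let

$$\tau_j=\tau\wedge\inf\{t:|\eta^A_t|+|\eta^B_t|\ge j\}.$$

Take $F=J_{\tau_j}$ and $\xi_i=\eta^i_{\tau_j}$, so that $0\le F+k_A\le K$. By (4),

$$\mathbb E_{\mathbb Q}\big[e^{-\Psi_B/\gamma_B}\big]=\mathbb E_{\mathbb P}\big[e^{-U_{\tau_j}/\gamma}\,e^{G_T-G_{\tau_j}}\big].$$

The same formula holds for A, with the additional factor $e^{-(X-Y_{\tau_j})/\gamma_A}\le e^{2m/\gamma_A}$. On $\{\tau_j=T\}$, this factor and $e^{G_T-G_{\tau_j}}$ equal $1$. Moreover $\mathbb E_{\mathbb P}[e^{G_T-G_{\tau_j}}|\mathcal F_{\tau_j}]\le e^{v/2}$. Hence $\Gamma\le C\,\mathbb Q(\tau_j<T)$, and this bound tends to $C\,\mathbb Q(\tau<T)$.

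Letting $k_A,k_B\to\infty$ and using (5) shows that $\inf\Gamma=0$. This identifies $R(X)$, and the two steps give the two inequalities. $\square$

### 2.3 A toy model

Let $\mu=0$, $E^A=\mathbb Ra$ and $E^B=\mathbb Rb$, where $a,b$ are unit vectors with $a\cdot b=r$. Put $W^\pm=(b\pm a)\cdot W$ and $X=m\operatorname{sign}(W^-_T)$. This is a digital outperformance option on two Black–Scholes assets with the same volatility and initial price.

**Proposition 2.4** *For this exposure, $\Delta_K(X)$ lies between two positive multiples of*

$$\exp\Big(-\frac{\pi K}{2m}\sqrt{\frac{1-r}{1+r}}\Big).$$

**Proof:** Here $\mathbb Q=\mathbb P$ and $Y=\int\phi\,dW^-$, with $\phi$ adapted to $W^-$. Thus $J=\frac12Y+N$, where $N=\frac12\int\phi\,dW^+$.

The processes $W^+$ and $W^-$ are independent. Given $W^-$, the process $N$ is a Brownian motion run with the clock $\beta^2\langle Y\rangle$, where $\beta=\frac12\sqrt{(1+r)/(1-r)}$. The variable $\langle Y\rangle_T$ has the law of the Brownian exit time from $(-m,m)$. So $N_T$ has characteristic function $1/\cosh(\beta mu)$, and its density is proportional to $1/\cosh(\pi x/(2\beta m))$. By reflection, $\mathbb P(\sup N\ge k)=2\mathbb P(N_T\ge k)$. It remains to apply Proposition 2.3 with $k_A=k_B=K/2$. $\square$

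The two markets together replicate this option, yet no optimal structure exists. We now look for the worst exposure.

## 3 Transforms of a bounded process

### 3.1 Main result

Let $\theta\in[0,1]$, and let $M_t$ be a predictable linear map of $E_t$ into itself. To a solution of (2) we associate the transform

$$J^M_t=\int_0^tM_sZ_s^E\cdot dW_s+\theta U_t.$$

Fix a non-scalar operator $M$ on a Euclidean space, and write $\|M-p\|$ for the operator norm of $M-pI$. For $\kappa>0$, define

$$w_\kappa(p)=\begin{cases}\|M-p\|^2&\text{if }E_t\equiv\mathbb R^d,\\[2pt] \max\big\{\|M-p\|^2,\ (p-\theta)^2+\frac\kappa\gamma(p-\theta)\big\}&\text{otherwise,}\end{cases}$$

and consider the equation

$$\kappa\int_{\mathbb R}\frac{dp}{w_\kappa(p)}=2m. \tag{6}$$

The function $w_\kappa$ is positive and continuous, and $w_\kappa(p)=p^2+O(|p|)$ at infinity. For $p\ne\theta$, the ratio $w_\kappa(p)/\kappa$ strictly decreases with $\kappa$. So the left-hand side of (6) is continuous and strictly increasing. It tends to $0$ with $\kappa$, and the contribution of $p<\theta$ makes it tend to infinity with $\kappa$. Hence (6) has a unique solution $\kappa$. We write $w$ for the corresponding function.

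**Theorem 3.1** *i) Suppose that $\|M_t-p\|\le\|M-p\|$ for all $p$ and $t$. For every solution of (2) with $\|X\|_\infty\le m$,*

$$\mathbb Q\Big(\sup_{t\le T}J_t^M\ge k\Big)\le Ce^{-k/\kappa}\qquad(k\in\mathbb R).$$

*ii) Suppose that $E_t\equiv E$ and $M_t\equiv M$ are constant. There is a solution of (2) with $|X|=m$, vanishing on $[0,T/2]$ and independent of $\mathcal F_{T/2}$ under $\mathbb P$, such that*

$$\mathbb Q(J^M_T\ge k)\ge ce^{-k/\kappa}\qquad(k\ge0).$$

**Proof:**

*Step 1: a special function.* By (6), the relation

$$y=-m+\kappa\int_{-\infty}^{p(y)}\frac{dq}{w(q)}$$

defines an increasing $C^1$ bijection $p:(-m,m)\to\mathbb R$. Put $g(y)=\exp(-\frac1\kappa\int_0^yp)$. Then

$$g'=-\frac{p}{\kappa}\,g,\qquad g''=\frac{p^2-w(p)}{\kappa^2}\,g.$$

As $|y|\to m$, we have $m-|y|\sim\kappa/|p(y)|$ and

$$\ln g(y)=-\int_{p(0)}^{p(y)}\frac{q\,dq}{w(q)}=-\ln|p(y)|+O(1).$$

Setting $g(\pm m)=0$, we deduce that

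$$c(m-|y|)\le g(y)\le C(m-|y|). \tag{7}$$

Let $V=g(Y)e^{J^M/\kappa}$. As long as $|Y|<m$, Itô's formula gives, with $p=p(Y_t)$,

$$\frac{dV}V=\frac1\kappa\big[(M_t-p)Z^E+(\theta-p)Z^0\big]\cdot dW^{\mathbb Q}-\frac{w(p)|Z|^2-h_t(p,Z)}{2\kappa^2}\,dt, \tag{8}$$

where

$$h_t(p,z)=|(M_t-p)z^E|^2+\Big((p-\theta)^2+\frac\kappa\gamma(p-\theta)\Big)|z^0|^2\le w(p)|z|^2.$$

*Step 2: proof of i).* By (3), $Y$ is absorbed at $\pm m$. Localization in (8) and Fatou's lemma give $\mathbb E_{\mathbb Q}V_\tau\le g(Y_0)\le C$ for every stopping time $\tau\le T$.

The $\mathbb Q$-drift of $J^M$ is non-positive. Doob's inequality, (3) and (7) therefore give

$$\mathbb Q\Big(\sup_{t\ge\tau}(J^M_t-J^M_\tau)\ge1\,\Big|\,\mathcal F_\tau\Big)\le Cg(Y_\tau).$$

For $k\ge0$, let $\nu_k$ be the first time at which $J^M$ reaches $k$, with $\nu_k=\infty$ if there is none. Then

$$\mathbb Q(\nu_{k+1}\le T)\le C\,\mathbb E_{\mathbb Q}\big[g(Y_{\nu_k});\ \nu_k\le T\big]\le Ce^{-k/\kappa}.$$

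Levels below $1$ are covered by increasing $C$.

*Step 3: construction of the exposure.* In case ii), $h$ does not depend on $t$, and $w(p)=\max_{|z|=1}h(p,z)$. Choose a Borel maximizer $z(p)$. For unit vectors $z$, the function $h(p,z)-p^2$ is affine in $p$ with uniformly bounded slope. Consequently,

$$0\le w(p)-h(p,z(q))\le C|p-q|. \tag{9}$$

The maximizer may be discontinuous, so we update it only at stopping times. Set $Y=0$ and $Z=0$ up to $\tau_0=T/2$. On $(\tau_j,\tau_{j+1}]$, run the dynamics (2) forward with

$$Z_t=\frac{z(p(Y_{\tau_j}))}{\sqrt{T-t}},\qquad \tau_{j+1}=\inf\{t>\tau_j:|p(Y_t)-p(Y_{\tau_j})|\ge T-t\}\wedge T.$$

The process $Y$ stays in $(-m,m)$, and the $\mathbb P$-drift of $(Y+m)^2$ is at least $|Z|^2$. Hence

$$\mathbb E_{\mathbb P}\int_{T/2}^{\tau_j}\frac{dt}{T-t}\le4m^2\qquad\text{for every }j.$$

It follows that each $\tau_j$, and also $\zeta=\lim\tau_j$, is smaller than $T$ almost surely. The process $Y$ has a limit at $\zeta$, whereas the successive values $p(Y_{\tau_j})$ differ by at least $T-\zeta>0$. So $|Y_\zeta|=m$. Put $Z=0$ after $\zeta$ and $X=Y_\zeta$. This defines a solution of (2) depending only on the increments of $W$ after $T/2$.

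*Step 4: proof of ii).* Let $A$ be the increasing process

$$A_t=\frac1{2\kappa^2}\int_0^{t\wedge\zeta}\big(w(p(Y))|Z|^2-h(p(Y),Z)\big)ds.$$

By (9), the integrand is at most $C(T-s)|Z_s|^2\le C$, so $A$ is bounded. By (8), $Ve^A$ stopped at $\nu_k\wedge\tau_j$ is a $\mathbb Q$-martingale starting at $1$ and bounded by $Ce^{k/\kappa}$. Since $V_\zeta=0$, letting $j\to\infty$ gives

$$1\le Ce^{k/\kappa}\,\mathbb Q(\nu_k\le T).$$

Finally, (3) provides a constant $C_1$ with $\mathbb E_{\mathbb Q}[|J^M_T-J^M_\tau|\,|\,\mathcal F_\tau]\le C_1$ for all $\tau$. Markov's inequality yields $\mathbb Q(J^M_T\ge k)\ge\frac12\mathbb Q(\nu_{k+2C_1}\le T)$. $\square$

When $E=\mathbb R^d$, we have $\mathbb Q=\mathbb P$, and $Y$ is an arbitrary Brownian martingale bounded by $m$. The solution of (6) is then

$$\kappa(M)=2m\Big(\int_{\mathbb R}\|M-p\|^{-2}dp\Big)^{-1}. \tag{10}$$

We put $\kappa(M)=0$ for scalar $M$. Note that $\kappa(\delta M)=|\delta|\kappa(M)$.

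### 3.2 Oblique projections

**Lemma 3.2** *Let $\Pi$ be the projection of $E^A\oplus E^B$ onto one factor along the other. If the correlation is at most $r$, then*

$$\|\Pi-p\|\le n_r(p):=\frac{1+\sqrt{r^2+\sigma^2(2p-1)^2}}{2\sigma},$$

*with equality if both factors are non-zero and the correlation is exactly $r$. Moreover, $\int_{\mathbb R}n_r^{-2}\,dp=4/\Lambda(r)$.*

**Proof:** Consider the invariant plane spanned by unit vectors $a\in E^A$ and $b\in E^B$ with $a\cdot b=r'\in[0,r]$. In a suitable orthonormal basis, $\Pi$ has matrix $\begin{pmatrix}1&t\\0&0\end{pmatrix}$, where $t=r'/\sqrt{1-r'^2}$. The largest singular value of $\Pi-p$ on this plane is

$$\tfrac12\Big(\sqrt{1+t^2}+\sqrt{(2p-1)^2+t^2}\Big)=n_{r'}(p),$$

which increases with $r'$. If both factors are non-zero, every vector lies in such a plane. Otherwise the norm is at most $\max(|p|,|1-p|)=n_0(p)$. This proves the first assertion.

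For $r>0$, the substitution $\sigma(2p-1)=r\sinh u$ gives

$$\int_{\mathbb R}\frac{dp}{n_r^2}=4\sigma\int_0^\infty\frac{r\cosh u\,du}{(1+r\cosh u)^2}=-4\sigma r\frac{d}{dr}\int_0^\infty\frac{du}{1+r\cosh u}.$$

The last integral equals $\sigma^{-1}\operatorname{artanh}\sigma$, and differentiation gives $4/\Lambda(r)$. For $r=0$, direct integration gives $4$. $\square$

**Comment on the literature.** The use of a special function is Burkholder's method (Burkholder (1991)). Hammack (1995) applied it to bounded submartingales, and Stolyarov, Vasyunin and Zatitskii (2023) to general functionals of classical transforms of bounded martingales. Transforms by a fixed matrix are studied in $L^p$ by Geiss, Montgomery-Smith and Saksman (2010).

Formula (10) contains two classical constants. A quarter turn gives $2m/\pi$, as in Zygmund's (1929) theorem on conjugate functions. A reflection gives $m$, as in Burkholder's exponential inequality; this corresponds to $r=0$ in Lemma 3.2. For $r>0$, Burkholder's inequality applied to $2\Pi-I$ gives only $2\kappa(\Pi)\le m\sqrt{(1+r)/(1-r)}$. The exact value is $m\Lambda(r)$. At $r=0.9$, these are about $4.36\,m$ and $3.30\,m$.

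## 4 Optimal design with a bounded notional

### 4.1 The sharp rate

For $i=A,B$, let $\kappa_i$ solve (6) with $\|M-p\|=n_r(p)$ and $\theta=\theta_i$. In jointly complete markets, $\kappa_i=m\Lambda(r)/2$. Otherwise, $\kappa_i$ is determined by

$$\kappa_i\int_{\mathbb R}\frac{dp}{\max\{n_r(p)^2,\ (p-\theta_i)^2+\kappa_i(p-\theta_i)/\gamma\}}=2m. \tag{11}$$

In both cases, put $\kappa^*=\kappa_A+\kappa_B$.

**Theorem 4.1** *Consider the framework of Section 2.1.*

*i) For markets with correlation at most $r$, every $X$ with $\|X\|_\infty\le m$ satisfies*

$$\Delta_K(X)\le C\exp\big(-K/\kappa^*+C\sqrt{vK}\big)\qquad(K\ge0).$$

*ii) For any constant markets with correlation $r$, there is an exposure $X$ with values in $\{-m,m\}$ such that*

$$\Delta_K(X)\ge c\exp\big(-K/\kappa^*-C\sqrt{vK}\big)\qquad(K\ge0).$$

*In particular, this exposure has no optimal structure.*

**Proof:** The process $J^i$ is the transform associated with $\theta_i$ and the projection onto $E^i_t$. By Lemma 3.2, Theorem 3.1 applies to it with $\kappa=\kappa_i$.

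The process $H$ is a $\mathbb Q$-martingale with $\langle H\rangle_T\le b^2v$, where $b=\gamma/\sigma$. Thus

$$\mathbb Q(\sup|H|>x)\le2e^{-x^2/(2b^2v)}. \tag{12}$$

If $v=0$, then $H=0$. In that case we take $x=0$ below and omit this term.

i) Take $k_i=K\kappa_i/\kappa^*$ and recall that $|J^A+J^B|\le2m$. If $J$ leaves $(-k_A,k_B)$ and $\sup|H|\le x$, then

$$\sup J^B\ge k_B-x\qquad\text{or}\qquad\sup J^A\ge k_A-x-2m.$$

Choose $x=b\sqrt{2vK/\kappa^*}$ and apply Theorem 3.1 i), (12) and Proposition 2.3.

ii) Theorem 3.1 ii) provides one solution for $J^A$ and another for $J^B$. Use the first on an event of $\mathcal F_{T/2}$ of probability $1/2$, and the second on its complement. This gives a solution of (2) with $Y_0=0$ and $|X|=m$. By independence,

$$\mathbb Q(J_T^i\ge k)\ge ce^{-k/\kappa_i}\qquad(i=A,B,\ k\ge0).$$

An open interval $I$ of length $L$ misses at least one of the half-lines $[L\kappa_B/\kappa^*,\infty)$ and $(-\infty,-L\kappa_A/\kappa^*]$. Since $J^B_T=X-J^A_T$, it follows that

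$$\mathbb Q(J^B_T\notin I)\ge c_0e^{-L/\kappa^*}$$

for some $c_0\in(0,1]$. For an open interval $I$ of length $K+4$, we deduce from (12) that

$$\mathbb Q(J_T\notin I)\ge c_0e^{-(K+4+2x)/\kappa^*}-2e^{-x^2/(2b^2v)}.$$

Choose $x>0$ so that the second term is half the first. This is a quadratic equation whose positive root is at most $C(1+\sqrt{vK})$. Proposition 2.3 concludes the proof. $\square$

In constant markets, the least notional that achieves accuracy $\varepsilon$ for all exposures bounded by $m$ is therefore

$$\kappa^*\ln(1/\varepsilon)+O\big(1+\sqrt{v\ln(1/\varepsilon)}\big).$$

Without a risk premium, it is determined up to a bounded error.

### 4.2 The effect of non-tradable risk

**Proposition 4.2** *Let $\kappa_A,\kappa_B$ be given by (11). Then $\kappa^*\ge m\Lambda(r)$, with equality if and only if*

$$m\Lambda(r)\le2\Big(\frac{\gamma_A+\gamma_B}{\sqrt{1-r^2}}-|\gamma_A-\gamma_B|\Big).$$

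*As $m\to\infty$, we have $\kappa_i/m\to2\big(\int_{-\infty}^{\theta_i}n_r^{-2}dp\big)^{-1}$. In particular, $\kappa^*/m\to2\Lambda(r)$ when $\gamma_A=\gamma_B$.*

**Proof:** By Lemma 3.2, $\kappa_i\ge m\Lambda(r)/2$. Equality holds exactly when $w_\kappa\equiv n_r^2$ for $\kappa=m\Lambda(r)/2$.

Since $n_r(p)\ge|p-\theta_i|$, the second term in the maximum can matter only for $p>\theta_i$. Put $x=p-\frac12$, $t=\theta_i-\frac12$ and $\beta=\kappa/\gamma$. That term is $(x-t)(x-t+\beta)$. If $\beta\le2t+1/\sigma$ and $x>t$, it is at most

$$(x-t)\Big(x+t+\frac1\sigma\Big)\le\Big(x+\frac1{2\sigma}\Big)^2\le n_r^2.$$

If $\beta>2t+1/\sigma$, it exceeds $n_r^2=x^2+x/\sigma+O(1)$ for large $x$.

Thus $w_\kappa\equiv n_r^2$ if and only if $\kappa\le\gamma/\sigma+2\gamma_i-\gamma$. Imposing this for both agents gives the threshold. The limit follows from (11) by dominated convergence, and the last assertion from the symmetry of $n_r$ about $1/2$. $\square$

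For uncorrelated markets, the threshold is $m=4\min(\gamma_A,\gamma_B)$.

## 5 General risk measures

The stopped contract of Proposition 2.3 leaves the issuer unhedged on a rare event. This is costly under a risk measure that is very sensitive to rare losses. We now show that, in jointly complete constant markets, this event can be removed without changing the rate. All expectations in this section are taken under $\mathbb P$.

### 5.1 An almost sure hedge

**Theorem 5.1** *Let $M_1,\dots,M_N$ be $d\times d$ matrices, not all scalar, and let $\bar\kappa=\max_j\kappa(M_j)$. For every $X$ with $\|X\|_\infty\le m$ and every $k\ge0$, there is a martingale $S=S_0+\int\hat Z\cdot dW$ with $|S|\le2m$ such that*

$$S_T\le X,\qquad S_0\ge\mathbb EX-Ce^{-k/\bar\kappa},\qquad \max_j\,\sup_{t\le T}\Big|\int_0^tM_j\hat Z\cdot dW\Big|\le k.$$

**Proof:** For bounded $k$ we can take $S\equiv-m$, so assume that $k$ is large. Scalar matrices can then be discarded, because $|S|\le2m$. We enlarge the family so that it is stable under $M\mapsto-M$.

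It suffices to treat the case $\|X\|_\infty=m_0<m$, obtaining $|S|\le m$ and constants independent of $m_0$. For a general $X$, one applies this case to $(1-\delta)X$ with $\delta=e^{-k/\bar\kappa}$ and subtracts $\delta m$ from $S$.

Write $Y_t=\mathbb E[X|\mathcal F_t]=Y_0+\int_0^tZ\cdot dW$. Let $\kappa_j=\kappa(M_j)$, and let $p_j,g_j$ be the functions associated with $M_j$ in the proof of Theorem 3.1, for $E=\mathbb R^d$.

*Step 1: an invertible matrix.* Fix $\varepsilon\in(0,1]$. For $|s|<m$ and $f\in\mathbb R^N$, put

$$u_j=g_j(s)e^{f^j/\kappa_j},\qquad\psi=s+\varepsilon\sum_ju_j,\qquad L=I+\varepsilon\sum_j\frac{u_j}{\kappa_j}\big(M_j-p_j(s)\big).$$

We claim that $L$ is invertible on the open set $O=\{|s|<m,\ \psi<m\}$. Let $z$ be a unit vector and $\alpha=z\cdot M_jz$, so that $\|M_j-q\|\ge|q-\alpha|$. If $p_j(s)>\alpha$, then

$$m-s=\kappa_j\int_{p_j(s)}^\infty\frac{dq}{\|M_j-q\|^2}\le\frac{\kappa_j}{p_j(s)-\alpha}.$$

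In all cases, therefore, $(\alpha-p_j(s))/\kappa_j\ge-1/(m-s)$. It follows that, on $O$,

$$z\cdot Lz\ge1-\frac{\varepsilon\sum_ju_j}{m-s}=\frac{m-\psi}{m-s}>0.$$

This proves the claim. Since $L$ is $C^1$, its inverse is locally Lipschitz on $O$.

*Step 2: the main hedge.* By (7) and continuity, there is $S_0\in(-m,Y_0)$ with $\psi(S_0,0)=Y_0$. It satisfies $S_0\ge Y_0-C\varepsilon$. Starting from $(S_0,0)$, take the maximal solution in $O$ of

$$\hat Z=L(S,f)^{-1}Z,\qquad dS=\hat Z\cdot dW,\qquad df^j=M_j\hat Z\cdot dW.$$

By the computation (8), the process $\psi(S,f)$ has non-positive drift and martingale integrand $L\hat Z=Z$. Hence $\psi(S,f)\le Y$.

We follow this solution until

$$\nu=\inf\{t:S_t+m\le(Y_t+m)/2\}\wedge T.$$

Before $\nu$ we have $Y-S\le m+S$, and $Y-S\le m-S$ always holds. So

$$\varepsilon g_j(S)e^{f^j/\kappa_j}\le Y-S\le m-|S|.$$

Let $c_1\in(0,1]$ be a common lower constant in (7). Since the family is stable under a change of sign, we obtain

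$$|f^j|\le\bar\kappa\ln\frac1{c_1\varepsilon}. \tag{13}$$

Moreover, $S\ge-m+(m-m_0)/2$ and $S\le\psi\le m_0$. The solution thus stays in a compact subset of $O$ and exists up to $\nu$. If $\nu=T$, then $S_T\le X$.

*Step 3: the hedge after $\nu$.* Put $b^2=\sum_j\|M_j\|^2$, $a=40mb$, and

$$\varphi(y)=\frac{y+m}2+\frac{(y+m)^2}{4m},\qquad\chi(x)=1-\frac{|x|^2}{a^2}\quad(x\in\mathbb R^N).$$

On $[-m,m]$, we have $(y+m)/2\le\varphi\le y+m$, $0<\varphi'\le3/2$ and $\varphi''=1/(2m)$.

For $t>\nu$, let $x_t=f_t-f_\nu$ and use

$$\hat Z=\chi(x)\varphi'(Y)\Big(I+\frac{2\varphi(Y)}{a^2}\sum_jx^jM_j\Big)^{-1}Z\quad\text{if }|x|\le a,$$

with $\hat Z=0$ otherwise. The matrix added to $I$ has norm at most $4mb/a\le1/2$. The coefficient of $Z$ is bounded, Lipschitz in $x$, and zero for $|x|\ge a$. The equation for $x$ therefore has a solution up to $T$, with $|x|\le a$ and $|\hat Z|\le3\chi(x)|Z|$.

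By Itô's formula, $\chi(x)\varphi(Y)$ has martingale integrand $\hat Z$. Its drift is

$$\frac{\chi|Z|^2}{4m}-\frac{2\varphi'}{a^2}\sum_jx^jZ\cdot M_j\hat Z-\frac{\varphi}{a^2}\sum_j|M_j\hat Z|^2\ \ge\ \chi|Z|^2\Big(\frac1{4m}-\frac{9b}a-\frac{18mb^2}{a^2}\Big)\ge0.$$

On $\{\nu<T\}$ we have $S_\nu+m\le\varphi(Y_\nu)$. It follows that

$$S_t+m\le\chi(x_t)\varphi(Y_t)\le Y_t+m\qquad(t\ge\nu).$$

We stop trading if $S$ reaches $-m$. In all cases, $|S|\le m$ and $S_T\le X$.

By (13), every transform is bounded by $a+\bar\kappa\ln(1/(c_1\varepsilon))$. The choice $\varepsilon=c_1^{-1}e^{-(k-a)/\bar\kappa}$ completes the proof. $\square$

**Comment on the literature.** In harmonic analysis, minorants with bounded transforms are obtained by dualizing a weak type inequality (Davie and Øksendal (1982)), and correction theorems with a bound of order $\ln(1/\varepsilon)$ are known (Kislyakov (1995)). Step 3 is a martingale counterpart of the first fact. Steps 1 and 2 provide the coefficient $\bar\kappa$ of the logarithm, which leads to the sharp rate below.

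### 5.2 The design problem for several agents

Consider $n\ge2$ agents with fixed non-zero markets such that $\mathbb R^d=E^1\oplus\dots\oplus E^n$. The sum need not be orthogonal. Let $\Pi_i$ be the associated projections.

Agent $i$ has a convex risk measure $\rho_i$ on $\mathcal X$ with $\rho_i(0)=0$, and $\bar\rho_i$ is defined as before. We require a minimal aversion to risk:

$$\rho_i(\Psi)\ge c\min\{1,\mathbb E\Phi(\Psi)\}\qquad\text{whenever }\mathbb E\Psi=0. \tag{14}$$

Agent 1 holds $X$. Write $X^1=X$ and $X^i=0$ for $i>1$. A *transfer* is a vector $F\in\mathcal X^n$ with $\sum_iF^i=0$, and $R(X)$ is the infimum of $\sum_i\bar\rho_i(X^i+F^i)$ over all transfers.

Fix a finite set $\mathcal L\subset\mathbb R^n$ containing a vector whose coordinates are not all equal. Let $\Delta_K(X)$ be the increase in this infimum under the constraints

$$\operatorname{ess\,sup}(\ell\cdot F)-\operatorname{ess\,inf}(\ell\cdot F)\le K\qquad(\ell\in\mathcal L).$$

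The notional of Section 2 corresponds to $n=2$ and $\mathcal L=\{(0,1)\}$.

**Theorem 5.2** *Assume (14). Put $M_\ell=\sum_i\ell_i\Pi_i$ and $\kappa^*=2\max_{\ell\in\mathcal L}\kappa(M_\ell)$. Then $R(X)=-\mathbb EX$, and:*

*i) $\Delta_K(X)\le Ce^{-K/\kappa^*}$ for all $K\ge0$ and all $X$ with $\|X\|_\infty\le m$;*

*ii) there is an $X$ with values in $\{-m,m\}$ such that $\Delta_K(X)\ge ce^{-K/\kappa^*}$ for all $K\ge0$.*

*The transfers in i) and the exposure in ii) can be chosen independently of the risk measures. For two agents with correlation $r$ and $\mathcal L=\{(0,1)\}$, we have $\kappa^*=m\Lambda(r)$.*

**Proof:** Given a transfer and hedges $\xi_i=\int_0^T\phi_i\cdot dW$, let $\Psi_i$ be the centered version of $X^i+F^i-\xi_i$. By (14),

$$\Gamma:=\sum_i\rho_i(X^i+F^i-\xi_i)+\mathbb EX\ge c\min\Big\{1,\sum_i\mathbb E\Phi(\Psi_i)\Big\}. \tag{15}$$

i) Apply Theorem 5.1 to the matrices $M_\ell$ and $\delta\Pi_i$, where $\delta>0$ is so small that $\bar\kappa=\kappa^*/2$. The gains $\xi_i=\int_0^T\Pi_i\hat Z\cdot dW$ belong to $\mathcal V_T^i$ and sum to $S_T-S_0$. Take

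$$F^1=\xi_1-(S_T-S_0),\qquad F^i=\xi_i\quad(i>1).$$

Every agent $i>1$ is perfectly hedged, and agent 1 is left with $X-S_T+S_0\ge S_0$. By monotonicity,

$$\Gamma\le\mathbb EX-S_0\le Ce^{-2k/\kappa^*}.$$

Together with (15), this gives $R(X)=-\mathbb EX$.

The oscillation of $\ell\cdot F$ is at most $2k+4m|\ell_1|$. For large $K$, take $k=K/2-2m\max_{\ell\in\mathcal L}|\ell_1|$. For bounded $K$, take $F=0$.

ii) Choose $\ell$ with $\kappa(M_\ell)=\kappa^*/2$. As in the proof of Theorem 4.1, paste the solutions given by Theorem 3.1 ii) for $M_\ell$ and $-M_\ell$. We obtain $X=\int_0^TZ\cdot dW$ with $|X|=m$, such that $\int_0^TM_\ell Z\cdot dW$ falls outside any open interval of length $L$ with probability at least $ce^{-L/\kappa^*}$.

Consider any admissible transfer and any hedges, and put $\tilde Z=Z-\sum_i\phi_i$. Then $\int_0^T\tilde Z\cdot dW=\sum_i\Psi_i$. Since $M_\ell\phi_i=\ell_i\phi_i$,

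$$\int_0^TM_\ell Z\cdot dW=\int_0^TM_\ell\tilde Z\cdot dW-\sum_i\ell_i\Psi_i+\ell\cdot F+\ell_1X+\text{constant}.$$

By Lemma 2.2 and Markov's inequality, the first two terms on the right are both smaller than $1$ in modulus, outside an event of probability at most $C\sum_i\mathbb E\Phi(\Psi_i)$. Off this event, the left-hand side lies in a deterministic open interval of length $K+2m|\ell_1|+4$. Hence

$$\sum_i\mathbb E\Phi(\Psi_i)\ge ce^{-K/\kappa^*},$$

and (15) gives ii). The last assertion follows from Lemma 3.2. $\square$

### 5.3 Examples

**Risk measures.** Condition (14) holds for entropic risk measures under $\mathbb P$, as in (5), and it is preserved by dilatation.

For Average Value at Risk at level $\alpha\in(0,1)$, put $\delta=\min(1,1/\alpha-1)$. The density $1+\delta(\mathbf 1_{\{\Psi<0\}}-\mathbb P(\Psi<0))$ is admissible in the dual representation. For centered $\Psi$, it gives the lower bound $\frac\delta2\mathbb E|\Psi|\ge\frac\delta4\mathbb E\Phi(\Psi)$.

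Every law invariant coherent risk measure on our space is a supremum of mixtures of Average Values at Risk (Kusuoka (2001), Jouini, Schachermayer and Touzi (2006)). Unless it is $-\mathbb E$, one of these mixtures charges levels below $1$, so (14) holds. This includes the worst-case risk measure.

**Individual and collective limits.** If $\mathcal L$ is the canonical basis, each agent's transfer is limited separately. Then $\kappa^*=m\Lambda(\max_ir_i)$, where $r_i$ is the correlation between $E^i$ and the sum of the other markets.

If $\mathcal L=\{0,1\}^n$, the net transfer of every coalition is limited. For mutually orthogonal markets, each $M_\ell$ is an orthogonal projection, and $\kappa^*=m$ for every $n$. In this case, limiting all coalitions gives the same rate as limiting one agent.

## 6 Comments

The splitting assumption in Theorem 2.3 of Barrieu and El Karoui (2005) fails for some two-valued exposure in every pair of constant markets considered in Section 2.1. The same is true of their Theorem 4.2 in jointly complete constant markets, for dilated risk measures satisfying (14). Their residual risk can still be approached with a notional logarithmic in the accuracy, and Theorems 4.1 and 5.2 give the best coefficient of this logarithm.

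The coefficient $m\Lambda(r)$ increases with the correlation, and $\Lambda(r)\sim3/(2\sqrt{1-r^2})$ as $r\to1$. Agents with similar but distinct markets thus need the largest contracts, because reaching the difference between their markets takes large offsetting positions.

The proofs use the continuity of Brownian martingales. We have not treated markets with jumps, or non-entropic risk measures in the presence of non-tradable risk. Proposition 4.2 shows that in the latter setting the rate can no longer be independent of preferences.
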